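# One Message Suffices: The Optimal Trade-off between Label Privacy, Communication and Convergence in Nonconvex Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), the label holder usually answers the feature holders at every iteration, so its privacy loss and communication grow with the length of training. We show that this growth can be avoided for every model with bounded gradients. A server holding $n$ labels from $K$ classes sends one $\epsilon$-differentially private message of $B$ bits, without seeing the features or the model. From it, the clients find a point at which the true gradient has norm

$$\tilde O\left(\sqrt{\frac{\max\{1,Ke^{-\epsilon}\}}{\min\{B,\ n\min(1,\epsilon^2)\}}}\right).$$

The bound needs no convexity or smoothness and does not depend on the model size. We prove a lower bound, already for logistic regression, that matches it up to logarithmic factors. Nonconvex training therefore attains the exponent $1/2$, where variance reduction gives $1/3$. The characterization also shows that privacy and communication are in conflict: a constant privacy budget multiplies the necessary message length by about $K$.

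## 1 Introduction

VFL trains a model on samples whose features are held by clients and whose labels are held by a server. In the standard procedure, the server returns gradient information in every round. These backward messages consume bandwidth and disclose the labels.

Wang et al. [1] proposed to treat both costs with one tool. In their framework, VFL-CZOFO, the server returns a few loss differences along shared random directions at the clients' output layer, and the clients backpropagate the resulting estimate. The backward message is then independent of the model size.

Two problems remain. First, every iteration is paid for separately. The privacy bound of [1] composes over all $T$ iterations, and its experiments report budgets of 85.9 and 93.6. Releasing noisy labels once avoids composition, but a flexible model can then fit the noise, which biases its gradient estimates. Second, there is no lower bound against which to measure a joint solution for privacy and communication.

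We address the first problem with a message that the clients can reuse. It encodes $O(\log n)$ successive estimates of the labels. The clients train on soft labels, and each estimate serves to detect and cancel overfitting to the previous one. For the second problem, we prove that no other message does substantially better. Throughout, let

$$\epsilon_*=\min\{\epsilon,1\},\qquad \kappa=\max\{1,Ke^{-\epsilon}\},\qquad n_{\rm eff}=\min\{B,\,n\epsilon_*^2\}.$$

Our contributions are:

- **The optimal trade-off.** The best gradient norm attainable from one message is $\tilde\Theta(\min\{1,\sqrt{\kappa/n_{\rm eff}}\})$ (Theorem 6.1). The upper bound holds for all $\epsilon\in(0,\infty]$ and all $B$. The lower bound holds whenever $\epsilon\le\ln K$ or $B\le n/2$.
- **An efficient algorithm.** For smooth objectives, gradient descent keeps its noiseless $O(1/T)$ rate down to this floor (Theorem 5.3).
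- **Consequences beyond VFL.** The same dependence on $n$, $K$ and $\epsilon$ holds under non-interactive local label privacy. Also, given unlabeled data, $\tilde O(\alpha^{-2})$ labels suffice to find an $\alpha$-stationary point of a smooth nonconvex population risk (Corollaries 5.4 and 5.5).

## 2 A Detailed Comparison with SOTA Frameworks

Table 1 compares our result with the closest earlier approaches.

Table 1: Training with Private Labels

| Framework | Losses | Label holder sees | Label-dependent messages | Guarantee |
|---|---|---|---|---|
| VFL-CZOFO [1] | smooth | embeddings | every iteration | squared gradient $d_h/\sqrt T$, with $d_h$ the output size |
| Central label privacy [4] | convex | all features | not counted | excess risk $\tilde O((\epsilon n)^{-1/2})$ |
| Local label privacy [3] | convex | no features needed | one per label | optimal excess risk |
| Unbiased label reports with SPIDER [5] | smooth per sample | nothing | one per label | gradient of order $n^{-1/3}$ |
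| **This paper** | **any $C^1$** | **nothing** | **$B$ bits in total** | **gradient $\tilde\Theta(\sqrt{\kappa/n_{\rm eff}})$** |

Compared with zeroth-order VFL [1, 2], we keep the scalar feedback along shared directions but send it only once. Compared with the label-privacy results [3, 4], we remove convexity and determine the communication cost. The exponent $1/3$ is optimal for algorithms that see only stochastic gradients [6]. We pass it because the clients can evaluate every sample's gradient under every candidate label.

Reusing a message is a problem of adaptive data analysis. Our soft labels follow private multiplicative weights [7] and its label version [4]. Our counting of transcripts follows [8, 9]. For i.i.d. samples over a finite universe, the analysis of [10] needs order $\alpha^{-3}$ samples for accuracy $\alpha$. Lyu and Talwar [11] proved that this is necessary for mechanisms that must also be accurate on their sample. Ours need not be.

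Gribelyuk et al. [12] recently took up the optimal dependence on $\alpha$ for i.i.d. statistical queries, and we claim no novelty for that problem. Our estimates are compressed, private and mutually dependent, and our queries are vectors of arbitrary dimension.

We also borrow telescoping over levels [13], exponential weights [14], local hashing [15], one-bit public-coin reports [16], and the information-contraction approach to lower bounds [17].

## 3 Method

**Problem Definition** The server holds $y\in[K]^n$, where $n,K\ge2$. Let $f_i(w;k)$ be the loss of sample $i$ at parameter $w\in\mathbb R^d$ if its label were $k$. In a split model,

$$f_i(w;k)=\mathcal L\big(w_0,h_1(w_1;x_{1,i}),\dots,h_M(w_M;x_{M,i});k\big).$$

We place the head $w_0$ at one of the clients, so the clients can jointly evaluate each $f_i(\cdot\,;k)$.

Let $U=[n]\times[K]$ and $\mu(i,k)=\mathbf 1[y_i=k]/n$. For $p\in\mathbb R^U$, define

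$$F(w;p)=\sum_{(i,k)\in U}p(i,k)f_i(w;k),\qquad F(w)=F(w;\mu). \tag{1}$$

All parties share public random coins. The server sends $B\ge1$ bits computed from $y$, the public coins and its private coins. The clients then seek $w$ with small $\|\nabla F(w)\|$. Unmarked norms are Euclidean.

**Sign Reports and List Reports** The message has $L$ stages, each with $q$ blocks of $b$ samples:

$$L=\lceil\log_2n\rceil,\quad a=\tfrac12,\quad b=\left\lceil\frac{4L^2}{\epsilon_*^2}\right\rceil,\quad q=\min\left\{\left\lfloor\frac nb\right\rfloor,\left\lfloor\frac{B}{L(1+\lceil\log_2K\rceil)}\right\rfloor\right\}.$$

We assume $q\ge1$. Appendix D.4 treats the trivial case $q=0$.

A *sign report* is one noisy bit about $\delta_j=\sum_{i\in I_j}u_{i,y_i}$, where $I_j$ is a block and $u$ is a shared random direction. Up to sign, $\delta_j$ is the label-dependent part of the change in cross-entropy when the logits move by $u$. It is thus a one-bit version of the feedback in [1].

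A *list report* names a short list of classes that is biased toward containing the label. Lists give the factor $e^{-\epsilon}$ in $\kappa$. Dividing the budget equally among the stages would weaken this factor to $e^{-\epsilon/L}$. To prevent that, we record the set $E_i$ of classes already listed for sample $i$. Those classes are afterwards estimated by sign reports alone.

- If $\epsilon<3$, no lists are used. Set $\bar K=K$ and $E_i=[K]$.
- If $\epsilon\ge3$, set $H=\min\{K,\lfloor e^{\epsilon-1}/2\rfloor\}$, $s=\lceil K/H\rceil$, $\bar K=sH$, $\rho=1/(2L)$, and initially $E_i=\emptyset$. Classes above $K$ are dummies.

---

**Algorithm 1** The server's message

For $\ell=1,\dots,L$, with fresh coins:

1. Publicly draw $qb$ distinct indices in uniformly random order, and cut them into blocks $I_1,\dots,I_q$. Let $i_j$ be the first index of $I_j$. Publicly draw independent uniform signs $u_{ik}$ for $i\in[n]$, $k\in[\bar K]$.
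2. For each $j$, send a privately sampled $S_j\in\{\pm1\}$ with mean $a\sin(\delta_j/\sqrt b)$.
3. If $\epsilon\ge3$, then for each $j$ publicly draw a uniform partition of $[\bar K]$ into $H$ numbered cells of size $s$, and send the number of a cell $C_j$. If $y_{i_j}\notin E_{i_j}$, then with probability $\rho$ choose the cell containing $y_{i_j}$. In all other cases choose a uniform cell. These choices use private coins.
4. If $\epsilon\ge3$, set $E_{i_j}\leftarrow E_{i_j}\cup C_j$ for each $j$.

---

Stage $\ell$ defines an estimate $Y_\ell\in\mathbb R^U$ of $\mu$, which we specify as a linear functional. Extend $v\in\mathbb R^U$ by zero on dummy classes. Let $\bar v_i$ be the average of $v(i,\cdot)$ over $[\bar K]$, and put $\tilde v(i,k)=v(i,k)-\bar v_i$. With the sets $E_i$ as at the start of the stage,

$$\langle v,Y_\ell\rangle=\frac1n\sum_{i=1}^n\bar v_i+\frac1q\sum_{j=1}^q\Bigg[\underbrace{\frac{S_j}{bc}\sum_{i\in I_j}\sum_{k\in E_i}u_{ik}\tilde v(i,k)}_{X_j}+\underbrace{\frac1{\rho'}\sum_{k\in C_j}\tilde v(i_j,k)}_{X'_j}\Bigg]. \tag{2}$$

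Here $c=a\sin(b^{-1/2})\cos^{b-1}(b^{-1/2})$ and $\rho'=\rho(\bar K-s)/(\bar K-1)$. The term $X'_j$ is absent if $\epsilon<3$. Lemma D.1 shows that the noise level of $Y_\ell$ is

$$\sigma=\frac{C_0L}{a}\sqrt{\frac\kappa q},$$

where $C_0\ge1$ is a universal constant.

**Repair the Soft Labels** Training uses only soft labels $p$. These track $Y_1+\sum_{\ell=1}^{L-1}z_\ell$, where each correction $z_\ell$ tracks $D_\ell=Y_{\ell+1}-Y_\ell$. The sum therefore tracks $Y_L$. Each level is allowed half as many updates as the level below it, so $Y_L$ has almost no influence on training and stays accurate.

Fix a bound $T$ on the number of calls and a failure probability $\beta\in(0,1)$. The server needs neither. Set

$$N_\ell=2^{L-\ell},\quad W=T+N_0,\quad J=\lceil\log_2(4W/\beta)\rceil,\quad Q=3LJW,$$

$$\Lambda=5\ln(8QL/\beta),\quad R=\sqrt{2\ln(8nKQ/\beta)},\quad \theta=\sigma\sqrt{8\Lambda\ln(2nK)}.$$

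The state consists of $v_0,\dots,v_{L-1}\in\mathbb R^U$, initially zero and retained between calls. It determines

$$p(i,k)=\frac1n\,\frac{e^{\eta_0v_0(i,k)}}{\sum_{k'}e^{\eta_0v_0(i,k')}},\qquad z_\ell(x)=r_\ell\,\frac{\sinh(\eta_\ell v_\ell(x))}{\sum_{x'\in U}\cosh(\eta_\ell v_\ell(x'))},$$

where $\eta_0=L\theta$ and, for $\ell\ge1$, $\eta_\ell=\sqrt{2\ln(2nK)/N_\ell}$ and $r_\ell=2\sigma\sqrt{N_\ell\Lambda}$.

---

**Algorithm 2** Repair$(g)$

**Input:** an array $g:U\to\mathbb R^d$ with $\|g(x)\|\le G$ for all $x$.

Repeat the following *test* until $J$ consecutive tests make no update at level 0. Then return $p$.

1. Draw $\gamma\sim\mathcal N(0,I_d)$. Let $\varphi(x)$ be $\langle\gamma,g(x)\rangle/(GR)$, clipped to $[-1,1]$.
2. For each level $\ell=1,\dots,L-1$: while $e=\langle\varphi,D_\ell-z_\ell\rangle$ satisfies $|e|>\theta$, update $v_\ell\leftarrow v_\ell+\mathrm{sign}(e)\varphi$.
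3. At level 0: while $e=\langle\varphi,Y_1+\sum_{\ell\ge1}z_\ell-p\rangle$ satisfies $|e|>2L\theta$, update $v_0\leftarrow v_0+\mathrm{sign}(e)\varphi$.

Abort as soon as any level $\ell$ has made $N_\ell$ updates, counted over all calls.

---

For training, take $g(i,k)=\nabla f_i(w;k)$. We call this "repairing at $w$". A test then needs only directional derivatives of the losses.

## 4 Security Analysis

**Threat Model** All clients may collude and behave arbitrarily. They know the public coins and may know all labels but one. A message is *$\epsilon$-label private* if, for every value of the public coins, changing one label changes the probability of each message by a factor of at most $e^\epsilon$.

**Theorem 4.1.** *The message of Algorithm 1 is $\epsilon$-label private and has at most $B$ bits.*

*Proof sketch:* A label affects at most $L$ sign reports, each at a cost of $\epsilon_*/L$. Along any fixed message, a class can receive the large likelihood boost of a list report only once, because it then enters $E_i$. The full proof is in Appendix C.

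*Remark* 4.2. Training is post-processing, so the budget does not depend on the number of iterations or models. The server receives nothing and so learns nothing about the features.

*Remark* 4.3. Directions generated from a shared seed, as in [1], are known to the clients. Theorem 4.1 therefore conditions on them and relies only on the server's private coins.

## 5 Convergence Analysis

**Assumption 5.1.** Each $f_i(\cdot\,;k)$ is continuously differentiable and bounded below, with $\|\nabla f_i(w;k)\|\le G$ for all $w$.

**Theorem 5.2.** *Suppose Repair is called on at most $T$ arrays $g^1,g^2,\dots$ and returns $p^1,p^2,\dots$. Each array may depend arbitrarily on $y$, on the earlier outputs, and on independent coins. With probability at least $1-\beta$, no call aborts, level 0 makes fewer than $n$ updates in total, and for every $t$,*

$$\Big\|\sum_{x\in U}\big(p^t(x)-\mu(x)\big)g^t(x)\Big\|\le\alpha:=6GRL\theta\le CG\sqrt{\frac{\kappa}{n_{\rm eff}}}\,\ln^{9/2}\frac{nKT}{\beta}, \tag{3}$$

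*where $C$ is a universal constant.*

*Proof sketch:* Given the stages before $\ell$, the run is determined by the $O(N_\ell)$ updates at levels $\ell-1$ and above. A union bound shows that $D_\ell$ correlates with $v_\ell$ no better than a vector of $\ell_1$ norm $r_\ell$ could. Exponential weights competes with all such vectors, so level $\ell$ never reaches its cap. The full proofs for this section are in Appendix D.

**Theorem 5.3.** *Under Assumption 5.1, each of the following holds with probability at least $1-\beta$.*

*(a) Suppose $\nabla F$ is $L_F$-Lipschitz. At step $t$, repair at $w^t$ to obtain $p^t$, and set $w^{t+1}=w^t-\nabla F(w^t;p^t)/L_F$. Then*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{2L_F\,(F(w^0)-\inf F)}{T}+\alpha^2.$$

*(b) Assume no smoothness, and set $T=n$. Use any optimizer to find $w$ with $\|\nabla F(w;p)\|\le\alpha$ for the current $p$; such a point always exists. Repair at $w$, and repeat until a repair makes no update at level 0. This stops within $n$ rounds, and the last $w$ satisfies $\|\nabla F(w)\|\le2\alpha$.*

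**Corollary 5.4 (Local privacy).** *Take $b=1$, $q=n$ and $a=\epsilon_*/(4L)$. Then Algorithm 1 can be run without interaction by $n$ separate label owners, each with $\epsilon$-local privacy. Theorems 5.2 and 5.3 hold with $n_{\rm eff}=n\epsilon_*^2$.*

**Corollary 5.5 (Label complexity).** *Let the samples be i.i.d. Suppose the losses are nonnegative, $G$-Lipschitz and $L_F$-smooth, and at most $\Delta$ at $w^0$. For $\alpha_0\in(0,G)$, take $\epsilon=\infty$ and a suitable $n=\tilde O(dG^2/\alpha_0^2)$. With probability at least $1-2\beta$, the method of Theorem 5.3(a) attains average squared population gradient $O(\alpha_0^2)$. It reads only $\tilde O(G^2/\alpha_0^2)$ labels, at positions chosen in advance. Here $\tilde O$ hides logarithms of all parameters, including $d$ and $K$.*

## 6 Optimality

Let $\alpha^*$ be the infimum, over $\epsilon$-label private $B$-bit messages and all client procedures, of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|$. The worst case is over labels, dimensions and losses satisfying Assumption 5.1 with $G=1$.

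**Theorem 6.1.** *For all $n,K\ge2$, $B\ge1$ and $\epsilon\in(0,\infty]$,*

$$\alpha^*\le C\sqrt{\kappa/n_{\rm eff}}\;\ln^{9/2}(nK).$$

*If $\epsilon\le\ln K$ or $B\le n/2$, then*

$$\alpha^*\ge\tfrac1{700}\min\Big\{1,\sqrt{\kappa/n_{\rm eff}}\Big\},$$

*even when the losses are restricted to convex logistic losses.*

The proof is in Appendix E. The lower bound allows the server to encode all labels jointly.

*Remark* 6.2. Some condition on $\epsilon$ or $B$ is necessary, since an unconstrained server could send the labels exactly.

*Remark* 6.3. For large $n$, accuracy $\alpha$ takes $\tilde\Theta(\alpha^{-2})$ bits without privacy and $\tilde\Theta(K\alpha^{-2})$ bits at constant $\epsilon$. By contrast, in mean and frequency estimation with per-user budgets, the stricter of the two constraints alone determines the error [18].

## 7 Limitation

The upper and lower bounds differ by $\ln^{9/2}(nK)$. The constants are not tuned, and we report no experiments. Repair runs in polynomial time, but each test touches all $nK$ pairs.

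We count and protect only the label holder's message. With one client this is all the communication. With several clients, their exchanges with each other are additional.

The lower bound concerns pure differential privacy and a server that does not see the features. A server that sees them can have better dependence on $K$ and $\epsilon$ [4]. Finally, our guarantees concern stationarity rather than global optimality.

## 8 Conclusion

One message from the label holder supports the whole training of a nonconvex model. Up to logarithmic factors, its privacy cost and length are those already required for logistic regression. The quantity $\sqrt{\kappa/n_{\rm eff}}$ describes the joint trade-off between label privacy, communication and stationarity.

## References

[1] G. Wang, B. Gu, Q. Zhang, X. Li, B. Wang, C. X. Ling. A unified solution for privacy and communication efficiency in vertical federated learning. NeurIPS, 2023.

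[2] Communication-efficient and differentially private vertical federated learning with zeroth-order optimization. arXiv:2502.20565, 2025.

[3] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

[4] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. COLT, 2024.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[7] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

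[9] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[10] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[11] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

[12] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[13] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[14] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.

[15] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

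[16] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[17] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[18] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

# Supplemental Material

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\mu$, $p$ | true and soft labels, as distributions on $U$ |
| $L$, $q$, $b$ | stages, blocks per stage, block size |
| $Y_\ell$, $\sigma$ | estimate from stage $\ell$ and its noise level |
| $\mathcal F_\ell$ | public coins and reports of stages $1,\dots,\ell$ |
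| $v_\ell$, $z_\ell$, $N_\ell$ | accumulated tests, correction and update cap of level $\ell$; $N_L=1$ |
| $\lambda$ | $\ln(nKT/\beta)$ |

## B Standard Facts

Write $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. Constants in $O(\cdot)$ are universal.

**Fact B.1** ([19, §2.5–2.6]). This is a norm, and $\Pr(|X|>t\|X\|_{\psi_2})\le2e^{-t^2}$. Centering increases it by at most a constant factor. Independent centered variables satisfy $\|\sum_jX_j\|_{\psi_2}^2=O(\sum_j\|X_j\|_{\psi_2}^2)$.

**Fact B.2** ([20, Theorem 4]). If $X$ is the sum of $r$ values drawn without replacement from a population in $[-2,2]$, then $\|X-\mathbb EX\|_{\psi_2}=O(\sqrt r)$.

**Fact B.3** ([21]). The mean of $n$ i.i.d. vectors of norm at most $G$ is within $t$ of its expectation, except with probability $2e^{-nt^2/(8G^2)}$.

**Fact B.4 (Exponential weights).** Let $A$ be finite, $g_1,\dots,g_N\in[-1,1]^A$, and $\pi_j\propto\exp(\eta\sum_{r<j}g_r)$. Then

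$$\sum_j\langle\pi_j,g_j\rangle\ge\max_{x\in A}\sum_jg_j(x)-\frac{\ln|A|}\eta-\frac{\eta N}2.$$

*Proof:* By Hoeffding's lemma, step $j$ increases the logarithm of the normalizer by at most $\eta\langle\pi_j,g_j\rangle+\eta^2/2$. That logarithm starts at $\ln|A|$ and ends at no less than $\eta\max_x\sum_jg_j(x)$. ∎

## C Security Analysis

**Proof of Theorem 4.1.** The length is at most $Lq(1+\lceil\log_2K\rceil)\le B$.

Fix the public coins and a message. They determine every set $E_i$ at every stage. The probability of the message is a product with one factor per report. Now change the label $y_i$.

*Sign reports.* At most $L$ factors change. In each, $\delta_j/\sqrt b$ moves by at most $2/\sqrt b$. Since $a\le1/2$, the functions $\ln(1\pm a\sin x)$ are $2a$-Lipschitz. The logarithm of the product therefore changes by at most $4aL/\sqrt b\le\epsilon_*$. This proves the theorem for $\epsilon<3$.

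*List reports.* Let $\epsilon\ge3$, so that $H\ge2$. Only the at most $L$ reports on sample $i$ change. If $y_i=k$, then $H$ times the probability of the reported cell $C_j$ equals

- $1$, if $k\in E_i$;
- $1-\rho$, if $k\notin E_i\cup C_j$;
- $1-\rho+\rho H$, if $k\in C_j\setminus E_i$.

The third case occurs at most once, because $k$ then joins $E_i$. For every $k$, the product of these numbers thus lies between $(1-\rho)^L\ge1/2$ and $1+\rho H\le H$. The ratio between two labels is at most $2H\le e^{\epsilon-1}$. Including the sign reports, the total ratio is at most $e^\epsilon$. ∎

## D Convergence Analysis

### D.1 Concentration of One Stage

**Lemma D.1.** *For a suitable universal $C_0$, every $\mathcal F_{\ell-1}$-measurable $v$ and every $t>0$ satisfy*

$$\Pr\big(|\langle v,Y_\ell-\mu\rangle|>t\sigma\|v\|_\infty\ \big|\ \mathcal F_{\ell-1}\big)\le2e^{-t^2}.$$

*Proof:* Condition on $\mathcal F_{\ell-1}$, which fixes $v$ and the sets $E_i$. Scale so that $\|v\|_\infty=1$, and hence $|\tilde v|\le2$. Put

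$$A_i=\tilde v(i,y_i)\mathbf 1[y_i\in E_i],\qquad A'_i=\tilde v(i,y_i)\mathbf 1[y_i\notin E_i].$$

Then $\langle v,\mu\rangle=\frac1n\sum_i(\bar v_i+A_i+A'_i)$.

If $\epsilon<3$, then $A'_i=0$ and $|E_i|=K\le21\kappa$. Otherwise $H\ge\min\{K,e^\epsilon/8\}$, so $s\le9\kappa$ and $|E_i|\le9L\kappa$. Condition further on the blocks. The $X_j$ are then independent, and so are the $X'_j$.

*Sign terms.* For $k\ne y_i$, the sign $u_{ik}$ is independent of $S_j$. For $i\in I_j$, the addition formula for sine gives

$$\mathbb E[S_ju_{i,y_i}]=a\sin(b^{-1/2})\cos^{b-1}(b^{-1/2})=c.$$

Hence $\mathbb EX_j=\frac1b\sum_{i\in I_j}A_i$.

We have $c\ge a/(4\sqrt b)$, because $\sin x\ge x/2$ on $[0,1]$ and $(1-\frac1{2b})^{b-1}\ge\frac12$. Since $|S_j|=1$, the variable $|X_j|$ is the absolute value of a Rademacher sum. Its squared coefficients add up to $O(bL\kappa/(bc)^2)=O(L\kappa/a^2)$. Thus $\|X_j\|_{\psi_2}=O(\sqrt{L\kappa}/a)$.

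*List terms.* Write $i=i_j$. With probability $\rho\mathbf 1[y_i\notin E_i]$, the set $C_j$ is a uniform $s$-subset containing $y_i$. Otherwise it is a uniform $s$-subset.

Since $\sum_{k\in[\bar K]}\tilde v(i,k)=0$, the mean of $\sum_{k\in C_j}\tilde v(i,k)$ is $\tilde v(i,y_i)(\bar K-s)/(\bar K-1)$ in the first case and $0$ in the second. Hence $\mathbb EX'_j=A'_{i_j}$. In both cases the sum has $\psi_2$ norm $O(\sqrt s)$ by Fact B.2. As $\rho'\ge\rho/2$, we obtain $\|X'_j\|_{\psi_2}=O(L\sqrt\kappa)$.

*Combination.* By Fact B.1, the deviation of (2) from its mean given the blocks has $\psi_2$ norm $O(L\sqrt{\kappa/q}/a)$, uniformly in the blocks. That mean is

$$\frac1n\sum_i\bar v_i+\frac1{qb}\sum_j\sum_{i\in I_j}A_i+\frac1q\sum_jA'_{i_j}.$$

By Fact B.2, its deviation from $\langle v,\mu\rangle$ has $\psi_2$ norm $O(q^{-1/2})$. The triangle inequality and the tail bound of Fact B.1 finish the proof. ∎

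### D.2 Concentration along the Adaptive Run

A *comparison* is one evaluation of a while-condition in Algorithm 2. Its outcome is $0$ if no update follows, and $\mathrm{sign}(e)$ otherwise.

Divide the tests into *windows*. A window begins at the start of a call or after a test that updates level 0. Because of the caps, every run has at most $W$ windows, each with at most $J$ tests. It therefore makes at most $LJW+2N_0\le Q$ comparisons.

**Lemma D.2.** *With probability at least $1-\beta/2$, the following holds for every $\ell\in[L]$. Each test $\varphi$, and each value taken by any of $v_0,\dots,v_{L-1}$ during the run, is a vector $v$ satisfying*

$$|\langle v,Y_\ell-\mu\rangle|\le\sigma\sqrt{N_\ell\Lambda}\,\|v\|_\infty. \tag{4}$$

*Proof:* Fix the caller's coins and the sequence of Gaussian vectors. These are independent of the message. Fix $\ell$ and condition on $\mathcal F_{\ell-1}$.

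Let $\Omega$ be the set of strings in $\{0,+,-\}^Q$ with at most $4N_\ell$ nonzero entries. Then $|\Omega|\le(2Q+1)^{4N_\ell}$.

For each $\omega\in\Omega$, simulate the caller and Algorithm 2 as follows. Read the outcomes of comparisons at levels $\ell-1$ and above successively from $\omega$. Evaluate comparisons at lower levels as written. The latter use only $Y_1,\dots,Y_{\ell-1}$ and the current state, so the simulated run is $\mathcal F_{\ell-1}$-measurable. It produces at most $2Q$ nonzero tests and accumulator values.

In the real run, levels $\ell-1$ and above make at most $\sum_{j\ge\ell-1}N_j\le4N_\ell$ updates. The real run therefore equals one of the simulated runs.

Apply Lemma D.1 with $t^2=N_\ell\Lambda$ to every vector of every simulated run. The probability that (4) fails for some such vector is at most

$$(2Q+1)^{4N_\ell}\cdot4Q\cdot(8QL/\beta)^{-5N_\ell}\le\frac\beta{2L}.$$

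A union bound over $\ell$ completes the proof. ∎

### D.3 No Level Reaches Its Cap

**Lemma D.3.** *On the event of Lemma D.2, no call aborts and level 0 makes fewer than $n$ updates. At the end of every test, $|\langle\varphi,p-\mu\rangle|\le3L\theta$.*

*Proof:* Suppose a level $\ell\ge1$ makes $N=N_\ell$ updates. Let $\psi_j$ be the signed test added at update $j$, let $z^j$ be the correction just before it, and put $v=\sum_j\psi_j$. Each update satisfies $\langle\psi_j,D_\ell-z^j\rangle>\theta$, so

$$N\theta<\langle v,D_\ell\rangle-\sum_j\langle\psi_j,z^j\rangle. \tag{5}$$

Applying (4) at stages $\ell$ and $\ell+1$ gives $\langle v,D_\ell\rangle\le r_\ell\|v\|_\infty$. Fact B.4 on $A=U\times\{\pm1\}$, with gains $\pm\psi_j(x)$, gives

$$\sum_j\langle\psi_j,z^j\rangle\ge r_\ell\|v\|_\infty-r_\ell\sqrt{2N\ln(2nK)}=r_\ell\|v\|_\infty-N\theta.$$

The right side of (5) is thus at most $N\theta$, a contradiction.

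Consider a test that has reached step 3. Every level $\ell\ge1$ then satisfies $|\langle\varphi,D_\ell-z_\ell\rangle|\le\theta$. Since $N_L=1$, (4) gives $|\langle\varphi,Y_L-\mu\rangle|\le\sigma\sqrt\Lambda\le\theta$. Telescoping yields

$$\Big|\Big\langle\varphi,\,Y_1+\sum_{\ell\ge1}z_\ell-\mu\Big\rangle\Big|\le L\theta. \tag{6}$$

Every update at level 0 therefore adds a signed test $\psi$ with $\langle\psi,\mu-p\rangle>L\theta$. Apply Fact B.4 to each row $i$ with $A=[K]$, and average over the rows. After $N\ge1$ updates,

$$NL\theta<\frac{\ln K}{L\theta}+\frac{NL\theta}2.$$

It follows that

$$N<\frac{2\ln K}{(L\theta)^2}\le\sigma^{-2}\le q\le n\le N_0.$$

So level 0 does not abort either. Its exit condition and (6) give the last claim. ∎

### D.4 Proof of Theorem 5.2

Each $\gamma$ is independent of everything preceding it. An entry is therefore clipped with probability at most $2e^{-R^2/2}$. There are at most $nKQ$ entries in total, so no clipping occurs, except with probability $\beta/4$.

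At the start of a window, let $\xi=\sum_x(p(x)-\mu(x))g(x)$. Given the past, each of the next $J$ Gaussian vectors independently satisfies $|\langle\gamma,\xi\rangle|\ge\|\xi\|/2$ with probability at least $1/2$. Except with probability $W2^{-J}\le\beta/4$, at least one of them does so for every window.

Assume these two events and the event of Lemma D.2. The last window of a call consists of $J$ tests during which $p$ equals the returned value. By Lemma D.3, each of these tests satisfies

$$|\langle\gamma,\xi\rangle|=GR\,|\langle\varphi,p-\mu\rangle|\le3GRL\theta.$$

Hence $\|\xi\|\le6GRL\theta$.

It remains to bound the parameters. The quantities $L$, $\Lambda$, $R^2$ and $\ln(2nK)$ are all $O(\lambda)$. If $q\ge1$, then $q=\Omega(n_{\rm eff}/\lambda^2)$. This gives $\sigma=O(\lambda^2\sqrt{\kappa/n_{\rm eff}})$ and $\theta=O(\lambda\sigma)$, which proves (3).

If $q=0$, then $n_{\rm eff}=O(\lambda^2)$. In that case send nothing, keep $p$ uniform and take $\alpha=2G$, which satisfies the final bound in (3). ∎

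### D.5 Proof of Theorem 5.3

Work on the event of Theorem 5.2.

(a) Let $\hat g^t=\nabla F(w^t;p^t)$. Smoothness gives

$$F(w^{t+1})\le F(w^t)-\frac{\|\nabla F(w^t)\|^2}{2L_F}+\frac{\|\hat g^t-\nabla F(w^t)\|^2}{2L_F}.$$

The last numerator is at most $\alpha^2$ by (3). Summing over $t$ proves the claim.

(b) Since $p$ is a probability distribution, $F(\cdot\,;p)$ is bounded below. The function $F(w;p)+\alpha\sqrt{1+\|w\|^2}$ therefore has a minimizer, and there $\|\nabla F(w;p)\|<\alpha$.

Fewer than $n$ rounds can update level 0, so the loop stops within $n$ rounds. In the last round $p$ is unchanged. By (3), $\|\nabla F(w)\|\le\|\nabla F(w;p)\|+\alpha\le2\alpha$. ∎

### D.6 Proofs of the Corollaries

**Corollary 5.4.** With $b=1$, each report depends only on one label, the public coins and that owner's earlier reports. Appendix C applies because $4aL/\sqrt b=\epsilon_*$. Lemma D.1 gives $\sigma=4C_0L^2\sqrt{\kappa/(n\epsilon_*^2)}$, which is the bound on $\sigma$ used in D.4. ∎

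**Corollary 5.5.** Take $T=\max\{1,\lceil L_F\Delta/\alpha_0^2\rceil\}$. The iterates remain in the ball of radius $TG/L_F$ around $w^0$. This ball has an $(\alpha_0/L_F)$-net of size at most $(1+2TG/\alpha_0)^d$.

By Fact B.3 and smoothness, $n=\tilde O(dG^2/\alpha_0^2)$ samples make the empirical and population gradients agree within $3\alpha_0$ on the whole ball, with probability at least $1-\beta$.

Choose $B=\tilde O(G^2/\alpha_0^2)$, and $n\ge B$, so that $\alpha\le\alpha_0$ in (3). Theorem 5.3(a) then bounds the average squared population gradient by $2\cdot3\alpha_0^2+2\cdot9\alpha_0^2=24\alpha_0^2$. Algorithm 1 reads at most $Lqb\le4L^2B$ labels, at positions determined by the public coins. ∎

## E Optimality

**Upper bound of Theorem 6.1.** Apply Theorem 5.3(b) with $\beta=1/n$, and output any point if the procedure fails. Failure contributes at most $1/n\le\sqrt{\kappa/n_{\rm eff}}$ to the expectation.

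### E.1 The Hard Instance

Let $K'=2\lfloor K/2\rfloor\ge2K/3$, and let $\mathcal V$ be the set of vectors in $\{\pm1\}^{K'}$ with sum zero. Set

$$d=\min\{n,\lceil48\,n_{\rm eff}/\kappa\rceil\}.$$

Split the samples into $d$ groups of sizes $n_j\ge n/(2d)$, and let $j(i)$ be the group of sample $i$.

Draw the labels $y_i$ independently and uniformly from $[K']$. Independently for each $i$, draw $u_i$ uniformly from $\{u\in\mathcal V:u(y_i)=1\}$. Marginally, the $u_i$ are i.i.d. uniform on $\mathcal V$. Draw an independent uniform $\tau\in\{\pm1\}^d$.

The clients receive the features $x_i=\tau_{j(i)}u_i$, with $x_i(K)=0$ if $K$ is odd. The losses are

$$f_i(w;k)=\ln\big(1+e^{-x_i(k)w_{j(i)}}\big).$$

They satisfy Assumption 5.1 with $G=1$, and $F(w)=\sum_j\frac{n_j}n\ln(1+e^{-\tau_jw_j})$.

If $\mathrm{sign}(\hat w_j)\ne\tau_j$, with $\mathrm{sign}(0)=1$, then $|\partial_jF(\hat w)|\ge1/(4d)$. Let $\phi$ be the fraction of such coordinates. Then

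$$\|\nabla F(\hat w)\|\ge\frac{\sqrt{\phi d}}{4d}\ge\frac{\phi}{4\sqrt d}. \tag{7}$$

### E.2 Bound the Information

Let $\mathcal M$ be the message together with the public coins. Information is measured in nats.

**Lemma E.1.** *If $\epsilon\le\ln K$ or $B\le n/2$, then $I(\tau;\mathcal M,x)\le d/2$.*

*Proof:* The vector $\tau$ is independent of $(u,\mathcal M)$, and sign changes of the $u_i$ preserve the uniform law on $\mathcal V^n$. Therefore

$$I(\tau;\mathcal M,x)=I(\tau;x\mid\mathcal M)\le\mathbb E\,\mathrm{KL}\big(P_{x\mid\tau,\mathcal M}\,\|\,\mathrm{Unif}\big)=I(u;\mathcal M).$$

The $u_i$ are independent, and $u_{<i}$ is generated from $y_{<i}$ by independent coins. The chain rule and data processing give

$$I(u;\mathcal M)=\sum_iI(u_i;\mathcal M,u_{<i})\le\sum_iI(u_i;\mathcal M,y_{<i}).$$

Let $\pi$ be the posterior of $y_i$ given $(\mathcal M,y_{<i})$, and let $\nu$ be uniform on $[K']$. The posterior of $u_i$ has density $1+\langle\pi,u\rangle$ with respect to the uniform law on $\mathcal V$. Distinct coordinates of a uniform $u$ have correlation $-1/(K'-1)$. The $\chi^2$ divergence of this posterior is therefore

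$$\chi_i^2=\frac{K'\|\pi\|^2-1}{K'-1}\le2\|\pi-\nu\|^2.$$

Since KL divergence is at most $\chi^2$ divergence,

$$I(u;\mathcal M)\le\sum_i\mathbb E\chi_i^2. \tag{8}$$

Privacy and independence of the labels give $\pi_k\le e^\epsilon\pi_{k'}$ for all $k,k'$ when $\epsilon$ is finite. For every $\epsilon$, it follows that $\pi_{\max}\le\min\{1,e^\epsilon/K'\}\le3/(2\kappa)$. Put $h_i^2=\sum_k(\sqrt{\pi_k}-\sqrt{\nu_k})^2$. Factoring each $\pi_k-\nu_k$ as a difference of squares gives

$$\chi_i^2\le8\pi_{\max}h_i^2\le12h_i^2/\kappa.$$

We bound $\sum_i\mathbb Eh_i^2$ in two ways.

- *Communication.* Since $h_i^2\le\mathrm{KL}(\pi\|\nu)$, the sum is at most $I(y;\mathcal M)\le B$.
- *Privacy.* Always $h_i^2\le2$. For $\epsilon\le1$, we have $K'\pi_k\in[e^{-\epsilon},e^\epsilon]$, so $h_i^2\le\epsilon^2$. The sum is thus at most $2n\epsilon_*^2$.

Hence $I(u;\mathcal M)\le24\,n_{\rm eff}/\kappa$. This proves the lemma when $d=\lceil48\,n_{\rm eff}/\kappa\rceil$.

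Otherwise $d=n$. If $B\le n/2$, then $I(u;\mathcal M)\le I(y;\mathcal M)\le n/2$. If $\epsilon\le\ln K$, then $\|\pi\|^2\le\pi_{\max}\le e^\epsilon/(e^\epsilon+K'-1)$, so

$$\chi_i^2\le\frac{e^\epsilon-1}{e^\epsilon+K'-1}\le\frac12.$$

In this case (8) gives $I(u;\mathcal M)\le n/2$ as well. ∎

### E.3 Bound the Gradient

Let $H_2$ be the binary entropy in nats. Fano's inequality for each coordinate, followed by concavity, gives

$$d\,\big(\ln2-H_2(\mathbb E\phi)\big)\le I(\tau;\mathcal M,x)\le d/2.$$

Since $H_2(0.04)<0.17<\ln2-\tfrac12$, we conclude that $\mathbb E\phi\ge0.04$. Finally, $d\le49\max\{1,n_{\rm eff}/\kappa\}$, so (7) gives

$$\mathbb E\|\nabla F(\hat w)\|\ge\frac1{100\sqrt d}\ge\frac1{700}\min\Big\{1,\sqrt{\kappa/n_{\rm eff}}\Big\}.$$

This is an average over instances, so some fixed instance satisfies the same bound. This proves Theorem 6.1. ∎
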